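# The price of tuning Nyström kernel exponential families

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström score estimator of Sutherland et al. (2018) is analyzed with a known kernel and a prescribed regularization weight, but is used with both chosen on a validation set. We determine how far its guarantees extend to this practice. For the Gaussian kernel, with $n$ samples and $m\le n^{1/2+o(1)}$ basis points, we find the exact exponent of the error caused by validation, for every dimension and every polynomial lower limit on the bandwidth. On a grid of only $O(\log^2n)$ candidates, the Fisher divergence of the selected model grows like $mn$ in dimension one and like $\sqrt m$ in dimension two. From dimension three on, validation satisfies an oracle inequality with leading constant one. The published rate holds for every target only above a second threshold, between dimensions five and seven, although a bandwidth penalty restores it in all dimensions. For general kernels, we show that every tuning rule can be forced to lose a logarithmic factor in expected risk, and we give a rule that loses no more.

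## 1 INTRODUCTION

We study data-driven parameter selection for score matching in infinite-dimensional exponential families. Sriperumbudur et al. (2017) gave convergence rates for these models. Sutherland et al. (2018) obtained the same Fisher rate using kernel derivatives at only $m\ll n$ training points. For a target $f_0$ of smoothness $b\in[0,\frac12]$, put $\theta=1/(2b+2)$. Their Theorem 2 gives Fisher divergence $O_p(n^{\theta-1})$ with $m\asymp n^\theta\log n$ and regularization $\lambda=n^{-\theta}$.

That theorem requires knowing both the kernel and $b$. Their experiments instead select the Gaussian bandwidth and $\lambda$ by validation, and they present ease of tuning as an advantage of the method. In regression with bounded responses, validation over a small grid costs almost nothing, so one might expect the theorem to extend to the tuned estimator.

We show that the answer depends on the dimension. Theorem 1 gives matching upper and lower bounds on the cost of validation. When the grid reaches small bandwidths, the tuned estimator has the following Fisher divergence. Entries without $O_p$ are exact up to factors $n^{o(1)}$.

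| Dimension | $f_0\ne0$ | $f_0=0$ |
|---|---|---|
| $d=1$ | $mn$ | $mn$ |
| $d=2$ | $\sqrt m$ | $\sqrt m$ |
| $3\le d<4b+5$ | $O_p(n^{\theta-1})$ | $(mn^2)^{1/d}/n\gg n^{\theta-1}$ |
| $d>4b+5$ | $O_p(n^{\theta-1})$ | $O_p(n^{\theta-1})$ |

The first two rows hold for every positive density with a bounded continuous score. Theorem 2 then considers arbitrary tuning rules. Under the assumptions of Sutherland et al., the best expected risk that can be guaranteed without knowing $b$ is $(\log n/n)^{1-\theta}$ for $b<\frac12$.

## 2 SCORE ESTIMATION AND PARAMETER SELECTION

### 2.1 Kernel exponential families

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\mathbb R^d$, and consider models $p_f\propto e^fq_0$ with $f\in\mathcal H$. The data have density $p_0$. Write $s=\nabla\log q_0$ and $g=\nabla\log(p_0/q_0)$, and let $\|\cdot\|_2$ be the $L^2(p_0)$ norm. The Fisher divergence and the loss of Hyvärinen (2005) are

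$$J(f)=\tfrac12\|\nabla f-g\|_2^2,\qquad \ell_f=\tfrac12|\nabla f|^2+\Delta f+s\cdot\nabla f .$$

With $Lf=\Delta f+\nabla\log p_0\cdot\nabla f$, we have

$$\ell_f=\tfrac12|\nabla f-g|^2-\tfrac12|g|^2+Lf .\tag{1}$$

The last term has mean zero. Its variance involves second derivatives, and so is not controlled by $J(f)$.

In the well-specified case $p_0=p_{f_0}$, smoothness $b$ means $f_0\in\operatorname{range}(\mathsf C^b)$, where $\mathsf C=\mathbb E\sum_i\partial_ik(X,\cdot)\otimes\partial_ik(X,\cdot)$.

### 2.2 Prior methods for parameter selection

**Cross-validation.** Least-squares cross-validation for kernel density estimates is asymptotically optimal without restricting the bandwidth (Stone, 1984). Härdle et al. (1990) and Chacón and Duong (2013) treat density derivatives. Likelihood cross-validation can be inconsistent because of the tails (Schuster and Gregory, 1981), whereas the failure found here occurs in the bulk. In kernel regression, hold-out adapts to the smoothness (Caponnetto and Yao, 2010).

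**Score matching.** Matsuda et al. (2021) study selection among parametric models, and Imai et al. (2022) tune an exponentiated density estimate with the Hyvärinen loss. Zhou et al. (2020) extend the rates for kernel score estimators to other regularizers. Wenliang et al. (2019) observe that the training loss overfits as the bandwidth shrinks, and use held-out data to prevent this. We know of no earlier analysis of the Nyström estimator with selected parameters.

## 3 HELD-OUT TUNING OF THE NYSTRÖM ESTIMATOR

Let $X_1,\dots,X_n$ and $X'_1,\dots,X'_n$ be independent i.i.d. samples from $p_0$, with empirical measures $P_n$ and $P'_n$. By exchangeability, we may take the uniformly chosen basis points to be $Y_a=X_a$ for $a\le m$. Use the kernel $k_\sigma(x,y)=\exp(-|x-y|^2/2\sigma^2)$.

The *candidate* $f_{\sigma,\lambda}$ minimizes

$$P_n\ell_f+\tfrac\lambda2\|f\|_{\mathcal H}^2+\tfrac\eta2|w|^2\quad\text{over}\quad f=\sum_{a\le m}\sum_{i\le d}w_{ai}\,\partial_ik_\sigma(Y_a,\cdot).\tag{2}$$

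Here $\eta$ is the stabilizer that Sutherland et al. add in their implementation. The parameters range over

$$\sigma\in2^{\mathbb Z}\cap[n^{-\nu},1],\qquad\lambda\in2^{\mathbb Z}\cap[n^{-K},n^K],$$

with fixed $\nu>0$ and $K\ge3$. The tuned estimator $\hat f$, with bandwidth $\hat\sigma$, is any candidate minimizing $V(f)=P'_n\ell_f$. Let $J_*$ be the smallest Fisher divergence of any candidate.

We make three assumptions.

- **(A)** $p_0$ and $q_0$ are positive and $C^1$ on $\mathbb R^d$, with bounded logarithmic gradients. Constant $q_0$ and misspecified models are allowed.
- **(B)** $m=n^{\mu+o(1)}$ with $0<\mu\le\frac12$. This covers $m\asymp n^\theta\log n$ for every $b$.
- **(C)** $n^{-K}\le\eta\le1/n$.

## 4 THEORY

Define

$$\nu_*=\max\Big\{\frac{2+\mu}{2d},\frac{1+\mu}{d+2}\Big\},\qquad\bar\nu=\min(\nu,\nu_*),\qquad\gamma=2\bar\nu-1 .$$

Then $\gamma>0$ exactly when $d\le2$ and $\nu>\frac12$. For $d\ge3$ we have $\gamma\le-\frac16$.

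**Theorem 1.** *Assume (A)–(C) and fix $\epsilon>0$. The following hold with probability tending to one.*

*(i) In all cases, $J(\hat f)\le(1+o(1))J_*+n^{\gamma+\epsilon}$.*

*(ii) If $\gamma>0$ or $g=0$, then*

$$n^{\gamma-\epsilon}\le J(\hat f)\le n^{\gamma+\epsilon},\qquad n^{-\bar\nu-\epsilon}\le\hat\sigma\le n^{-\bar\nu+\epsilon}.$$

*(iii) If $\gamma<0$ and $g\ne0$, then $J(\hat f)\le(1+o(1))J_*+m^{2/d}n^{\epsilon-1}$.*

*(iv) Any candidate $\tilde f$ minimizing $V(f_{\sigma,\lambda})+n^{\epsilon-1}\sigma^{-2}$ satisfies*

$$J(\tilde f)\le(1+o(1))\min_{\sigma,\lambda}\big\{J(f_{\sigma,\lambda})+2n^{\epsilon-1}\sigma^{-2}\big\}.$$

**Corollary 1.** *Suppose also that the assumptions of Sutherland et al. (2018, Theorem 2) hold with smoothness $b$, for a Gaussian kernel of fixed dyadic bandwidth $\sigma_0\le1$. If $m=\lceil n^\theta\log n\rceil$ and $\nu\ge\nu_*$, then $J(\hat f)$ behaves as in the table of Section 1.*

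*With $m=\lceil\sqrt n\log n\rceil$ and $\epsilon=\frac14$, the penalized rule attains $O_p(n^{\theta-1})$ in every dimension, without knowing $b$ or $\sigma_0$.*

For general kernels and expected risk, some loss is unavoidable. Let $\mathcal F_b$ consist of those $f_0$ with $f_0=\mathsf C^bh$ and $\|h\|_{\mathcal H}\le1$, where $\mathsf C$ is computed under $p_{f_0}$. Put $r_b=1-\theta=(2b+1)/(2b+2)$.

**Theorem 2.** *Consider pairs $(k,q_0)$ on $\mathbb R^d$ satisfying the regularity and boundedness assumptions of Sutherland et al. (2018, Appendix A.3).*

*(i) For each pair there is a rule for choosing $\lambda$ such that the Nyström estimator with $m=\lceil\sqrt n\log n\rceil$ and $\eta=0$ satisfies*

$$\sup_{\mathcal F_b}\mathbb EJ=O\big((\log n/n)^{r_b}\big)\quad\text{for all }b\in[0,\tfrac12].$$

*(ii) For every positive sequence $\delta_n\to0$ there is a pair with the following property. Let $b\in[0,\frac12]$. Any score estimator whose risk at $f_0=0$ is $O(n^{-r})$ for some $r>r_b$ has*

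$$\limsup_{n\to\infty}\ \frac{\sup_{\mathcal F_b}\mathbb EJ}{\delta_n(\log n/n)^{r_b}}=\infty .$$

Zero belongs to every $\mathcal F_b$. Attaining the published rate in expectation for one smoothness therefore forces the logarithmic loss for each smaller one.

**Proof outline.** At bandwidth $\sigma$, the noise $P'_nLf$ has size about $\|\nabla f\|_2/(\sigma\sqrt n)$, while the quadratic part of the loss has size $\|\nabla f\|_2^2$. Varying $\lambda$ rescales $f$, so a candidate consisting of noise can reach a validation loss of about $-1/(n\sigma^2)$. Separated bandwidths give asymptotically independent chances to do so (Appendix C).

The Nyström basis limits this effect. Each basis function is odd about its center, which is itself a training point. That point contributes nothing to the Laplacian term, and it bounds the coefficient through the quadratic term. A large coefficient thus needs a second training point nearby, and it affects $V$ only if a validation point is also nearby.

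There are about $mn^2\sigma^{2d}$ such triples, which gives the first term of $\nu_*$. The second term comes from coefficients of order $\sigma$ induced by $q_0$. Appendix B shows that candidates below the scale $n^{-\nu_*}$ behave like zero.

Theorem 2 adapts the argument of Brown and Low (1996) and the method of Lepskii (1990), the latter in the empirical-norm form of Blanchard et al. (2019).

**Remarks.** When $\gamma>0$, the volume $m\hat\sigma^d$ vanishes polynomially. Outside a set of vanishing volume, the fitted score then converges to that of $q_0$, whatever the target.

The lower bound on $J(\hat f)$ also holds for $\eta=0$. For $d\le4$, all of Theorem 1 holds for $n^{-K}\le\eta\le1$, including the value $10^{-5}$ used by Sutherland et al.

We do not resolve the factors $n^{o(1)}$, which matter when $\gamma=0$ or $d=4b+5$. Assumption (A) excludes Gaussian tails, as does the bounded-derivative assumption of the original theorem. Our results are asymptotic and do not contradict good performance on a fixed grid.

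## 5 CONCLUSION

On a wide grid, validation adds an error of $\max\{(mn^2)^{1/d},(mn)^{2/(d+2)}\}/n$ to the Nyström estimator, and this is sharp up to subpolynomial factors. A bandwidth penalty restores the published rate for Gaussian kernels. For general kernels, a logarithmic loss in expected risk remains under any rule.

# Appendices

Appendix A fixes notation. Appendix B bounds the validation error from above, and Appendix C constructs candidates attaining that bound. Appendix D combines these to prove Theorem 1. Appendix E proves Corollary 1 and Theorem 2.

## A Preliminaries

### A.1 Notation

Constants $c,C>0$ do not depend on $n$. An unmarked $\|\cdot\|$ is an RKHS or operator norm, and "whp" means with probability tending to one. A term is *negligible* if it is uniformly $O(n^{-a})$ for every $a$.

Write $F\prec F'$ if there is a deterministic $\Lambda_n=n^{o(1)}$ such that, whp, $F\le\Lambda_nF'$ up to a negligible term, simultaneously for all candidates under discussion. There are only $O(\log^4n)$ pairs of candidates. Markov's inequality and a union bound therefore give $F\prec\mathbb E[F\mid\mathcal G]$ for any $F\ge0$ and any conditioning $\mathcal G$.

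By (A), $p_0(x)/p_0(y)\le e^{C|x-y|}$, so $p_0$ is bounded. Put $R=(\log n)^{2/3}$. Then $p_0$ varies by a factor $n^{o(1)}$ over distances $O(R)$, and $e^{-cR^2}$ is negligible.

For bounded smooth $f,h$ with bounded derivatives, integration by parts with a cutoff gives

$$\mathbb E[h\,Lf]=-\mathbb E[\nabla h\cdot\nabla f].\tag{3}$$

For $f$ in the RKHS of $k_\sigma$, the Fourier formula for the norm gives

$$|\partial^jf(x)|\le(d+2j)^{j/2}\sigma^{-j}\|f\|,\qquad\|\nabla^jf\|_2^2\le C_j\sigma^{d-2j}\|f\|^2,\tag{4}$$

where $\partial^j$ is any $j$-fold derivative along unit vectors.

### A.2 Operator definitions

Let $\psi(u)=ue^{-|u|^2/2}$. Its Jacobian and Laplacian are

$$\Gamma(u)=(I-uu^{\mathsf T})e^{-|u|^2/2},\qquad\Delta\psi(u)=(|u|^2-d-2)\psi(u).$$

Put $\psi_{li}=\sigma\partial_ik_\sigma(X_l,\cdot)=\psi_i((\cdot-X_l)/\sigma)$. Define

$$\Psi\alpha=\sum_{a\le m,\,i}\alpha_{ai}\psi_{ai},\qquad G=\Psi^*\Psi,\qquad\mathsf M=\sum_{l\le n,\,i}\psi_{li}\otimes\psi_{li}.$$

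Let $L_qf=\Delta f+s\cdot\nabla f$, and let $\zeta_x\in\mathcal H$ represent $f\mapsto\sigma^2L_qf(x)$, so that $\|\zeta_x\|\le C$. Put $Z=\sum_{l\le n}\zeta_{X_l}$, $\kappa=n\sigma^2\lambda$ and $\rho=\eta\sigma^2/\lambda$.

Multiplying (2) by $n\sigma^2$ and differentiating shows that $f=\Psi\alpha$ solves

$$(M+\kappa G+\kappa\rho I)\alpha=-z,\qquad M=\Psi^*\mathsf M\Psi,\quad z=\Psi^*Z.\tag{5}$$

With $u_{la}=(X_l-Y_a)/\sigma$, the blocks are

$$G_{aa'}=\Gamma(u_{aa'}),\quad M_{aa'}=\sum_l\Gamma(u_{la})\Gamma(u_{la'}),\quad z_a=\sum_l\big[\Delta\psi(u_{la})+\sigma\Gamma(u_{la})s(X_l)\big].$$

The matrix $G$ is almost surely invertible. Blocks of (5) between basis points at least $2R\sigma$ apart are negligible.

Comparing the objective with its value at zero gives $\kappa(\|f\|^2+\rho|\alpha|^2)\le Cn\|f\|$. Hence

$$\|f\|\le C/(\sigma^2\lambda)\le n^C,\qquad|\alpha|\le n^C.\tag{6}$$

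The bound on $|\alpha|$ is our only use of $\eta\ge n^{-K}$.

By Chernoff's bound, a ball of radius $5R\sigma$ about a training point contains $\prec1+n\pi$ training points, where $\pi$ is its mass. This holds uniformly over the centers. Bounding the row sums of the Gram matrix of the $\psi_{li}$ then gives

$$\|\mathsf M\|\prec1+n\sigma^d.\tag{7}$$

## B Accuracy of the validation loss

### B.1 Probabilistic inequalities

We first control higher derivatives by the gradient. Yakovlev et al. (2025) use inequalities with a similar purpose for implicit score matching.

**Lemma 1.** *Let $f$ be a candidate or a difference of two candidates, and let $\sigma$ be the smaller bandwidth. Uniformly over cubes $Q$ of side $\sigma$ and $j\in\{1,2,3\}$,*

$$\sup_Q|\nabla^jf|^2\prec\sigma^{2-2j}\,\frac{\int_Q|\nabla f|^2p_0}{\int_Qp_0}.$$

*Consequently $\|\nabla^jf\|_2\prec\sigma^{1-j}\|\nabla f\|_2$ and $\|Lf\|_2\prec\sigma^{-1}\|\nabla f\|_2$.*

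*Proof.* Let $T$ be the Taylor polynomial of degree $q=\lceil\log n\rceil$ at the center of $Q$. By (4) and (6), the first three derivatives of $f-T$ on $Q$ are at most $n^C(Cq)^{(q+1)/2}/(q-2)!$, which is negligible.

A polynomial $P$ of degree at most $q$ satisfies

$$\sup_QP^2\le(q+1)^{2d}\sigma^{-d}\!\int_QP^2,\qquad\sup_Q|\partial_iP|\le2q^2\sigma^{-1}\sup_Q|P|.$$

The first inequality follows by Legendre expansion, and the second is Markov's polynomial inequality. Apply these to $\nabla T$, and use that $p_0$ varies by a bounded factor on $Q$. Summing over a partition into cubes gives the norm bounds. ∎

**Lemma 2.** *For $0<\epsilon<\frac14$, every candidate satisfies $\|\nabla f\|_\infty^2\prec n^{1-\epsilon}J(f)+n^{20\epsilon}\sigma^{-2}$.*

*Proof.* At points with $p_0(x)\sigma^d\ge n^{\epsilon-1}$, use Lemma 1 and $\int_Q|\nabla f|^2p_0\le4J(f)+C\int_Qp_0$.

Call a basis point *thin* if it lies within $R\sigma$ of a point $x$ with $p_0(x)\sigma^d<n^{\epsilon-1}$. On the ball $B_a=B(Y_a,5R\sigma)$ about a thin point, $p_0\sigma^d\le n^{\epsilon-1+o(1)}$. Condition on $Y_a$ and take a union bound. Whp, every thin point at every grid bandwidth has these properties:

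1. $B_a$ contains at most one other basis point. The failure probability is at most $m^3n^{2\epsilon-2+o(1)}$.
2. No other basis point lies within $n^{-2\epsilon}\sigma$. The failure probability is at most $m^2n^{-1-\epsilon+o(1)}$.
3. $B_a$ contains at most $n^{2\epsilon}$ training points, by Chernoff's bound.

Let $S$ index the one or two basis points within $2R\sigma$ of $Y_a$. All other basis points are at least $2R\sigma$ from those in $S$. By (6), the rows $S$ of (5) read $(M_{SS}+\kappa G_{SS}+\kappa\rho I)\alpha_S=-z_S$, up to a negligible term.

Keeping only the terms $l\in S$ in $M$ gives $M_{SS}\succeq G_{SS}^2$. Since $1-\|\Gamma(u)\|\ge c\min(1,|u|^2)$, property 2 gives $G_{SS}\succeq cn^{-4\epsilon}I$. Property 3 gives $|z_S|\le Cn^{2\epsilon}$, so $|\alpha_S|\le Cn^{10\epsilon}$.

At a low-density point $x$, at most two basis points lie within $R\sigma$, and they are thin. The others contribute negligibly to $\nabla f(x)$. ∎

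**Lemma 3.** *Count zero as an additional candidate of bandwidth one. For each $\epsilon>0$, whp all pairs of candidates satisfy*

$$|V(f)-V(f')-J(f)+J(f')|\le\frac{J(f)+J(f')}{\log n}+n^{\epsilon-1}(\sigma^{-2}+\sigma'^{-2}).$$

*Proof.* We may assume $\epsilon\le1$. Use (1) and condition on the training sample. Lemma 2 with $\epsilon/30$, and Lemma 1, give

$$\operatorname{Var}\big(P'_n|\nabla f-g|^2\big)\le\tfrac2n\|\nabla f-g\|_\infty^2J(f)\prec n^{-\epsilon/30}J(f)^2+n^{2\epsilon/3-1}\sigma^{-2}J(f),$$

$$\operatorname{Var}\big(P'_nL(f-f')\big)\prec n^{-1}(\sigma^{-2}+\sigma'^{-2})\big(J(f)+J(f')\big).$$

Apply Chebyshev's inequality and then the arithmetic–geometric mean inequality. ∎

### B.2 Small bandwidths

Call a basis point *lonely* if no other training point lies within $R\sigma$ of it.

**Lemma 4.** *Fix $\delta>0$ and consider $\sigma\le n^{-1/d-\delta}$. Whp the basis points are $2R\sigma$-separated and $G-I$ is negligible. Moreover:*

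- *$\max_a|\alpha_a|\prec1/(1+\kappa)$;*
- *whp, $|\alpha_a|\le C\sigma$ for every lonely point;*
- *the number of basis points that are not lonely is $\prec mn\sigma^d$.*

*Proof.* Separation fails with probability at most $Cm^2(R\sigma)^d\le n^{-\delta+o(1)}$. Under separation, $|\alpha|\le2\|f\|\le n^C$ even when $\eta=0$, and (5) decouples up to negligible terms.

Since $M_{aa}\succeq\Gamma(0)^2=I$, we get $|\alpha_a|\le|z_a|/(1+\kappa)$ up to a negligible term. Counting neighbors gives $\max_a|z_a|\prec1$. For a lonely point, $\Delta\psi(0)=0$ makes $z_a-\sigma s(Y_a)$ negligible. The last claim is a first-moment bound. ∎

Put $\tau=n^{-\nu_*}$, $\gamma_*=2\nu_*-1$ and $\Pi(\sigma)=mn^2\sigma^{2d}+mn\sigma^{d+2}$. Then $\Pi(\tau)=n^{o(1)}$.

**Lemma 5.** *For $0<\epsilon\le\frac12$ and $\sigma\le n^{-\epsilon}\tau$, we have $\|\nabla f\|_2^2\prec n^{\gamma_*}$ and $|V(f)|\prec n^{\gamma_*-\epsilon/2}$.*

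*Proof.* Since $\nu_*>1/d$, Lemma 4 applies. With (4), it gives

$$\|\nabla f\|_2^2\prec m\sigma^d+mn\sigma^{2d-2}=\Pi(\sigma)/(n\sigma^2).$$

The right side is nondecreasing in $\sigma$ and equals $n^{\gamma_*+o(1)}$ at $\tau$.

The probability that some basis point has both another training point and a validation point within $R\sigma$ is at most $Cmn^2(R\sigma)^{2d}\le n^{-2\epsilon+o(1)}$. Thus whp $V(f)-V(f^\circ)$ is negligible, where $f^\circ$ keeps only the lonely terms of $f$.

The derivatives of $f^\circ$ are negligible outside a set of mass $\prec m\sigma^d$. On that set, $|\nabla f^\circ|\le C$ and $|Lf^\circ|\le C/\sigma$. The first two terms of (1) together therefore contribute $\prec m\sigma^d\prec n^{\gamma_*-\epsilon}$ in absolute value. Conditional first and second moments give

$$|P'_nLf^\circ|\prec\min\big\{m\sigma^{d-1},\,(m\sigma^{d-2}/n)^{1/2}\big\}.$$

For $d\ge3$, the second expression is $\prec n^{\gamma_*-\epsilon/2}$. The first is $\prec n^{\gamma_*-3/8}$ for $d=2$, and $\prec n^{\gamma_*-1}$ for $d=1$. ∎

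## C Spurious minima of the validation loss

### C.1 A candidate at one scale

**Lemma 6.** *Let $\sigma\asymp n^{-t}$ be a grid bandwidth, where $0<t<\nu_*$, $td\ne1$ and $t(d-2)\ne1$. Suppose $g=0$ or $t>\frac12$. Fix $0<\epsilon<\frac14$ and put $e=n^{-1-2\epsilon}\sigma^{-2}$. For some deterministic grid value of $\lambda$,*

$$\|\nabla f\|_2^2\prec e\prec\sigma^2\|Lf\|_2^2,\qquad\|Lf\|_\infty^2\prec n^{1-c}\|Lf\|_2^2.$$

*Proof.* **Choice of $\lambda$.** Put $N=\min(m,\sigma^{-d})$ and $U=nN\sigma^d+m\sigma^2$. In the *dense* case $td<1$, we have $m\le nN\sigma^d$. In the *sparse* case $td>1$, we have $N=m$ and $n\sigma^dU=\Pi(\sigma)\ge n^c$.

Choose a dyadic $\lambda$ with $\kappa\asymp n^\epsilon(n\sigma^dU)^{1/2}$. In both cases $\kappa\ge cn^\epsilon(1+n\sigma^d)$. Since $U\le2n$ and $\nu_*\le\frac54$, for large $n$ we have

$$\max(1/n,\sigma^{d-2})\le\lambda\le n^3.$$

So $\lambda$ is on the grid, and $\rho\le\min(n\eta,\eta\sigma^{4-d})\le1$. This is the only use of the upper bound on $\eta$ in Theorem 1.

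Let $A=\Psi(G+\rho I)^{-1}\Psi^*$. It depends only on $Y$, has rank at most $md$, and satisfies $0\preceq A\preceq I$. Equation (5) becomes

$$\kappa f=-AZ-A\mathsf Mf.\tag{8}$$

Let $\bar\zeta$ and $D$ be the mean and covariance operator of $\zeta_X$. By (3), $\langle h,\bar\zeta\rangle=-\sigma^2\mathbb E[g\cdot\nabla h]$. With (4), this gives

$$\|\bar\zeta\|^2\le C\sigma^{d+2}\|g\|_2^2\le C\sigma^d/n,\qquad\|D\|\le C\sigma^d,\qquad\operatorname{Tr}D\le C.$$

We will prove

$$\|AZ\|^2\prec U,\qquad\sigma^dU\prec\|D^{1/2}AZ\|^2.\tag{9}$$

**Upper bound in (9).** Split $Z=Z_0+Z_1$ into the sums over $l\le m$ and $l>m$. Then

$$\mathbb E\big[\|AZ_1\|^2\mid Y\big]\le n\operatorname{Tr}(ADA)+n^2\|\bar\zeta\|^2\le CnN\sigma^d.$$

In the dense case, $\mathbb E\|Z_0\|^2\le Cm\le CU$. In the sparse case, separation gives $\Psi^*Z_0=(\sigma s(Y_a))_a$ up to a negligible term, so $\|AZ_0\|^2\prec m\sigma^2$.

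**Lower bound in (9) when $t(d-2)<1$.** Here $U\asymp nN\sigma^d\ge n^c$.

Divide the unit cube into $\lfloor N^{1/d}/4R\rfloor^d$ equal cells. Their concentric cubes of half the side are $2R\sigma$-separated, and each has mass at least $cR^d/m$. Whp at least half of these cubes contain a basis point. Choose one point from each occupied cube, obtaining an index set $S$ with $N\prec|S|$.

We have $\langle h,Ah\rangle=\max_\alpha\{2\langle h,\Psi\alpha\rangle-\alpha^{\mathsf T}(G+\rho I)\alpha\}$. Restricting $\alpha$ and using $G_{SS}+\rho I\preceq3I$ gives

$$A\succeq\tfrac13\sum_{a\in S}\psi_{a1}\otimes\psi_{a1}.$$

For $a\in S$, the function $\sigma^2L_q\psi_{a1}$ has second moment at least $c\sigma^d$ and mean $O(\sigma^d)$. Thus $\langle\psi_{a1},D\psi_{a1}\rangle\ge c\sigma^d$. The Hilbert–Schmidt norm is monotone on positive operators, so $\Sigma=(D^{1/2}AD^{1/2})^2$ satisfies

$$\operatorname{Tr}\Sigma\ge c|S|\sigma^{2d},\qquad\|\Sigma\|\le C\sigma^{2d}.$$

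Condition on $Y$. The vectors $v_l=D^{1/2}A(\zeta_{X_l}-\bar\zeta)$, for $l>m$, are independent and centered. They have covariance $\Sigma$ and satisfy $\|v_l\|^2\le C\sigma^d$. Their sum $W$ has $\mathbb E\|W\|^2=(n-m)\operatorname{Tr}\Sigma$ and

$$\operatorname{Var}\|W\|^2\le n\mathbb E\|v_n\|^4+2n^2\operatorname{Tr}\Sigma^2\le C(n\sigma^d+n^2\sigma^{2d})\operatorname{Tr}\Sigma.$$

The ratio of this variance to the squared mean is $\prec(nN\sigma^d)^{-1}+N^{-1}$, which vanishes polynomially. Hence $nN\sigma^{2d}\prec\|W\|^2$.

Finally, $D^{1/2}AZ-W$ depends only on $Y$. If $u$ is a unit vector in its direction, then $\|D^{1/2}AZ\|^2\ge\|W\|^2-\langle W,u\rangle^2$. Since $\mathbb E\langle W,u\rangle^2\le Cn\sigma^{2d}$, the bound follows.

**Lower bound in (9) when $t(d-2)>1$.** This case is sparse and has $d\ge3$, so $t<\nu_*<\frac12$ and hence $g=0$. Now $U\asymp m\sigma^2$ and $\|AZ_1\|^2\prec n^{-c}U$, so it suffices to treat $Z_0$.

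Up to negligible terms, $AZ_0$ has coefficients $\sigma s(Y_a)/(1+\rho)$. Integrating over the disjoint balls $B(Y_a,\sigma)$ gives, again up to a negligible term,

$$\|D^{1/2}AZ_0\|^2=\sigma^4\|L(AZ_0)\|_2^2\ge c\sigma^{d+2}\sum_ap_0(Y_a)|s(Y_a)|^2.$$

The sum is at least $cm$ whp, because $s=\nabla\log p_0$ is not identically zero. This proves (9).

**Conclusion.** By (7), $\|\mathsf M\|/\kappa\prec n^{-\epsilon}$. Equations (8) and (9) therefore give

$$\kappa\|f\|\prec\sqrt U,\qquad\|\kappa f+AZ\|\prec n^{-\epsilon}\sqrt U.$$

Since $\sigma^{d-2}U/\kappa^2\asymp e$, (4) yields $\|\nabla f\|_2^2\prec e$. The lower bound in (9) yields

$$\sigma^2e\prec\|D^{1/2}f\|^2\le\sigma^4\|L_qf\|_2^2.$$

We may replace $L_q$ by $L$, because $\|(L-L_q)f\|_2^2\prec e$ is polynomially smaller than $e/\sigma^2$.

In the dense case, (4) gives $\sigma^2\|Lf\|_\infty\prec\sqrt U/\kappa$. In the sparse case, Lemma 4 gives $\sigma^2\|Lf\|_\infty\prec1/\kappa$. The ratio $\|Lf\|_\infty^2/\|Lf\|_2^2$ is thus $\prec\sigma^{-d}$ or $\prec n/\Pi(\sigma)$, respectively. Each is at most $n^{1-c}$ in its case. ∎

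### C.2 Combining scales

**Lemma 7.** *If $\gamma>0$ or $g=0$, then for every sufficiently small $\epsilon>0$, whp $V(\hat f)\le-n^{\gamma-4\epsilon}$.*

*Proof.* Take $\epsilon<\min(\frac14,\bar\nu)$, and also $4\epsilon<\gamma$ if $g\ne0$. Fix an integer $k$. Choose $t_1>\dots>t_k$ in $(\bar\nu-\epsilon,\bar\nu)$, avoiding the values excluded by Lemma 6. That lemma gives candidates $f_j$ with parameters $\sigma_j$ and $e_j$.

Condition on the training sample. For $i<j$, (3) and Lemma 1 give

$$\big|\mathbb E[Lf_i\,Lf_j]\big|\le\|\nabla f_i\|_2\|\nabla\Delta f_j\|_2+C\|Lf_i\|_2\|\nabla f_j\|_2\prec\sqrt{e_ie_j}\,(\sigma_j^{-2}+\sigma_i^{-1}).$$

The absolute correlation of $Lf_i$ and $Lf_j$ is therefore $\prec\sigma_i/\sigma_j+\sigma_j$, which vanishes polynomially.

The supremum bound in Lemma 6 verifies Lindeberg's condition. Hence the vector $(\sqrt n\,P'_nLf_j/\|Lf_j\|_2)_{j\le k}$ converges in law to $\mathcal N(0,I_k)$. With probability tending to $1-\Phi(1)^k$, where $\Phi$ is the normal distribution function, some coordinate is below $-1$. For that $j$,

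$$V(f_j)\le P'_n|\nabla f_j|^2+\tfrac12\|g\|_\infty^2-\|Lf_j\|_2/\sqrt n.$$

The first term is $\prec e_j$. The last has magnitude at least $n^{\epsilon-o(1)}e_j\ge n^{\gamma-3\epsilon-o(1)}$, so it dominates the other two. Since $k$ was arbitrary, the claim holds whp. ∎

## D Risk of the tuned estimator (Theorem 1)

Each step below allows arbitrarily small $\epsilon$, so constant multiples of $\epsilon$ in exponents are harmless. Let $f_*$ be a candidate attaining $J_*$.

**Part (i).** If $\nu\le\nu_*$, apply Lemma 3 to $\hat f$ and $f_*$.

Otherwise $\gamma=\gamma_*$. Replace each of $\hat f,f_*$ by zero if its bandwidth is at most $n^{-\epsilon}\tau$. By Lemma 5, this changes $V$ by $\prec n^\gamma$ and changes $\sqrt J$ by $\prec n^{\gamma/2}$. Apply Lemma 3 to the resulting pair and then undo the replacement. This gives $J(\hat f)\le(1+o(1))J_*+n^{\gamma+4\epsilon}$.

**Part (ii).** The candidate with $\sigma=1$ and the largest $\lambda$ shows, by (6), that $J_*\le2J(0)+Cn^{-2K}$. Part (i) then gives the upper bound on $J(\hat f)$.

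Next, $\hat\sigma\ge n^{-\bar\nu-9\epsilon}$ whp. This is automatic if $\nu\le\nu_*$. Otherwise it follows by comparing Lemma 7 with Lemma 5, the latter applied with $9\epsilon$.

By (1), $V(f)\ge-\frac12\|g\|_\infty^2+P'_nLf$. Lemma 7, Lemma 1 and Chebyshev's inequality over the grid now give

$$n^{\gamma-4\epsilon}\prec|P'_nL\hat f|\prec\frac{\|\nabla\hat f\|_2}{\hat\sigma\sqrt n}\le n^{\gamma/2+9\epsilon}\|\nabla\hat f\|_2.$$

Thus $n^{\gamma-26\epsilon}\prec\|\nabla\hat f\|_2^2$. The lower bound follows from $J(f)\ge\frac14\|\nabla f\|_2^2-J(0)$. This argument does not use Lemmas 2 or 3, and so allows $\eta=0$.

Finally, Lemma 3 with $f'=0$ gives $V(\hat f)\ge-2J(0)-2n^{\epsilon-1}\hat\sigma^{-2}$. With Lemma 7, this yields $\hat\sigma^2\le Cn^{-2\bar\nu+5\epsilon}$.

**Part (iii).** If $J_*\ge J(0)/2$, the remainder in (i) is $o(J_*)$ and we are done. Otherwise, (i) shows that both $\hat f$ and $f_*$ have divergence at most $\frac23J(0)$.

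By (6), a candidate with $\sigma\le n^{-\epsilon}m^{-1/d}$ has negligible gradient outside a set of mass at most $Cm(R\sigma)^d=o(1)$. Its divergence is therefore at least $J(0)-o(1)$. So both bandwidths exceed $n^{-\epsilon}m^{-1/d}$, and Lemma 3 gives the claim.

**Part (iv).** Apply Lemma 3 to $\tilde f$ and an arbitrary candidate. The penalty cancels the error term involving the bandwidth of $\tilde f$. ∎

## E Adaptation with a fixed kernel (Corollary 1 and Theorem 2)

### E.1 An error bound

Let $\hat{\mathsf C}$ and $\hat{\mathsf C}_Y$ be the empirical versions of $\mathsf C$ on $X$ and $Y$. A subscript $\lambda$ adds $\lambda I$. Let $\hat\xi$ represent $f\mapsto P_nL_qf$, and put

$$\varepsilon_n=\|\hat{\mathsf C}-\mathsf C\|+\|\hat\xi+\mathsf Cf_0\|,\qquad\|h\|_\lambda=\|\hat{\mathsf C}_\lambda^{1/2}h\|.$$

We use two results of Sutherland et al. (2018). Their Lemmas 8 and 9 give $\varepsilon_n\le C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. The proof of their Lemma 6 shows that, if $\lambda\le1$ and $m\ge C\lambda^{-1}\log(C/\lambda\delta)$, then with probability at least $1-\delta$,

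$$\mathsf C_\lambda\preceq4\hat{\mathsf C}_\lambda,\qquad\mathsf C_\lambda\preceq4\hat{\mathsf C}_{Y,\lambda}.\tag{10}$$

They assume $\lambda\le\|\mathsf C\|/3$, but (10) is immediate for larger $\lambda$.

**Lemma 8.** *Suppose $f_0$ has smoothness $b\le\frac12$, that $1/m\le\lambda\le1$, and that (10) holds. The minimizer of (2), with kernel $k$, satisfies*

$$\sqrt{J(f)/2}\le\|f-f_0\|_\lambda\le C\big(\lambda^{b+1/2}+\varepsilon_n\lambda^{-1/2}+\sqrt\eta\big).$$

*The constant is uniform over $b$ and $f_0\in\mathcal F_b$.*

*Proof.* The first inequality follows from (10). Smoothness gives $\lambda\|\mathsf C_\lambda^{-1/2}f_0\|\le C\lambda^{b+1/2}$.

The unrestricted solution $F=-\hat{\mathsf C}_\lambda^{-1}\hat\xi$ satisfies $F-f_0=-\hat{\mathsf C}_\lambda^{-1}(\hat\xi+\hat{\mathsf C}f_0+\lambda f_0)$. Hence

$$\|F-f_0\|_\lambda\le C(\lambda^{b+1/2}+\varepsilon_n\lambda^{-1/2}).\tag{11}$$

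Put $h=\hat{\mathsf C}_{Y,\lambda}^{-1}f_0$. The function $f_1=\hat{\mathsf C}_Yh=f_0-\lambda h$ lies in the Nyström span, with coefficients $w_a=\nabla h(Y_a)/m$. These satisfy $|w|^2\le\|f_0\|^2/(m\lambda)\le C$.

By (10), $\|\mathsf C_\lambda^{1/2}(f_1-f_0)\|\le C\lambda^{b+1/2}$. Since $\hat{\mathsf C}_\lambda\preceq(1+\varepsilon_n/\lambda)\mathsf C_\lambda$, (11) also holds with $f_1$ in place of $F$.

Up to a constant, objective (2) equals $\frac12\|f-F\|_\lambda^2+\frac\eta2|w|^2$. Comparing its values at $f$ and $f_1$ gives $\|f-F\|_\lambda\le\|f_1-F\|_\lambda+C\sqrt\eta$. The triangle inequality completes the proof. ∎

*Proof of Corollary 1.* Take $\sigma=\sigma_0$ and a dyadic $\lambda\asymp n^{-\theta}$ with a sufficiently large constant. By Lemma 8, this candidate has divergence $O_p(n^{\theta-1})$. Theorem 1(iv) then gives the penalized claim, since $\frac14<\theta$.

For the table, $\mu=\theta$. We have $\gamma=1+\theta$ when $d=1$ and $\gamma=\theta/2$ when $d=2$, so part (ii) gives the first two rows.

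For $d\ge3$ and $f_0\ne0$, we have $g\ne0$, since the Gaussian RKHS contains no nonzero constants. Apply part (iii), noting that $2\theta/d<\theta$.

For $f_0=0$, apply part (ii). The inequality $\gamma<\theta-1$ holds exactly when $d>1+2/\theta=4b+5$, and it is strictly reversed when $d<4b+5$. In the latter range the first term of $\nu_*$ is the larger. ∎

### E.2 Upper bound in Theorem 2

Use dyadic $\lambda\in[\frac12\sqrt{\log n/n},1]$, and let $\lambda_*$ be the largest of these not exceeding $(\log n/n)^\theta$. Apply Lemma 8 with $\delta=n^{-3}$. With probability at least $1-n^{-2}$, (10) holds on this grid and

$$\|f_\lambda-f_0\|_\lambda\le v(\lambda):=C_0\sqrt{\frac{\log n}{n\lambda}}\quad\text{for all }\lambda\le\lambda_*,$$

where $C_0$ depends only on $k$ and $q_0$.

Let $\hat\lambda$ be the largest grid value with $\|f_{\hat\lambda}-f_\lambda\|_\lambda\le2v(\lambda)$ for all $\lambda\le\hat\lambda$. The norm increases with $\lambda$ while $v$ decreases, so $\lambda_*$ passes this test on the event above. Hence $\|f_{\hat\lambda}-f_0\|_{\lambda_*}\le3v(\lambda_*)$, which gives $J(f_{\hat\lambda})\le C(\log n/n)^{r_b}$.

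We always have $\|f_\lambda\|\le C/\lambda$, and so $J\le Cn$. The exceptional event contributes $O(1/n)$ to the risk. ∎

### E.3 Lower bound in Theorem 2

Let $q_0\propto\exp(-\sqrt{1+|x|^2})$ and $a_j=2^{-j}$. Choose increasing integers $\omega_j$ such that $\log\omega_j\ge2^j$ and $\delta_n\le8^{-j}$ for all $n\ge\omega_j$. Set

$$k(x,y)=\sum_{j\ge1}a_j^2\omega_j^{-4}\cos\big(\omega_j(x_1-y_1)\big).$$

This kernel has bounded continuous derivatives through order four, so the assumptions hold. The functions $h_j=a_j\omega_j^{-2}\sin(\omega_jx_1)$ and their cosine analogues form an orthonormal basis of $\mathcal H$. Put $\vartheta_j=a_j^2/\omega_j^2$.

**The alternative.** If $\|f\|\le1$, then $p_f/q_0$ is bounded above and below. Orthogonality on $[0,2\pi]^d$ then gives $\mathsf C\succeq c_0\vartheta_j\,h_j\otimes h_j$ under $p_f$, for a constant $c_0\le1$.

Thus $h_j\in\operatorname{range}(\mathsf C^{1/2})$ with $\|\mathsf C^{-1/2}h_j\|^2\le(c_0\vartheta_j)^{-1}$. Jensen's inequality gives $\|\mathsf C^{-b}h_j\|\le(c_0\vartheta_j)^{-b}$. Consequently $f_j=(c_0\vartheta_j)^bh_j$ belongs to $\mathcal F_b$, and

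$$\chi^2(p_{f_j}\|q_0)\le C\|f_j\|_\infty^2\le C_1a_j^{-2}\vartheta_j^{2b+2}.$$

Put $c_1=(r-r_b)/2$, and let $n=n_j$ be the largest integer with $nC_1a_j^{-2}\vartheta_j^{2b+2}\le c_1\log n$. For large $j$ we have $n\ge\omega_j$, and

$$\varrho^2:=\int|\nabla f_j|^2q_0\asymp\vartheta_j^{2b+1}\asymp(a_j^2\log n/n)^{r_b}.$$

**Change of measure.** The $n$-sample likelihood ratio has second moment at most $n^{c_1}$ under $q_0$. Let $\hat g$ be the estimated score minus $s$, and let $E$ be the event $\int|\hat g|^2q_0\ge\varrho^2/4$.

Under $q_0$, the assumed risk bound and Markov's inequality give $\Pr(E)\le Ca_j^{-2}n^{-2c_1}$. By Cauchy–Schwarz, the probability of $E$ under $p_{f_j}$ is at most $Ca_j^{-1}n^{-c_1/2}$. This tends to zero because $a_j^{-1}\le\log n$.

Outside $E$, the Fisher loss at $f_j$ is at least $c\varrho^2$. The risk at $f_j$ is therefore at least $c\,4^{-j}(\log n/n)^{r_b}$. Since $\delta_n\le8^{-j}$, the ratio in the theorem diverges along $n_j$. ∎
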